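\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xhdr}[1]{\vspace{1.2mm}\noindent{\bf #1.}}
\newcommand{\memorize}{\textsc{Memorize}}

\title{Optimizing Human Learning by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\memorize{} is a spaced repetition algorithm that reviews an item at a rate proportional to the
probability that it has been forgotten. Why should so simple a rule be optimal? Tabibian et al.\
derive it from a Hamilton--Jacobi--Bellman equation, a family of auxiliary losses and a singular
limit. In this paper, we derive it in two steps: we complete the square in the loss, and we
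recognize the cross term as the rate of failed recalls. The proof holds for every memory model
and any number of interacting items, and it gives the exact excess cost of every other schedule.
It also identifies the terminal penalty, which the original theorem leaves unspecified and which
cannot be arbitrary: it is a fixed credit per failed recall. We show that the objectives in the
original proof converge to exactly this objective and that, in the nondegenerate exponential
model, every penalty function for which the theorem is true equals this one up to a constant.
\end{abstract}

\section{Introduction}
A learner who studies with flashcards must weigh the risk of forgetting against the effort of
reviewing. Tabibian et al.~\cite{source,pnas} model this choice as the control of a marked point
process, in which a scheduler selects the intensity $u(t)$ of the reviews of an item with recall
probability $m(t)$. Their main theorem states that, for the loss
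$\frac12(1-m)^2+\frac12qu^2$, the best choice is
\begin{equation}\label{eq:memorize}
u^*(t)=q^{-1/2}\,(1-m(t)),
\end{equation}
a schedule they call \memorize. Their proof develops a change of variables formula for jump
processes, derives a Hamilton--Jacobi--Bellman (HJB) equation, constructs auxiliary losses
$\ell_d$ for which that equation has an explicit solution $J_d$, tunes two constants, and lets
$d\to1$. The computation is done once for exponential forgetting and again for power-law
forgetting. Upadhyay et al.~\cite{select} repeat it for a variant of the problem. We know of no
other proof.

In this paper, we replace this argument by one observation. The loss is a perfect square plus
$\sqrt q\,u(1-m)$, and $u(1-m)$ is the intensity of the failed recalls. The complete proof is in
Section~\ref{sec:method}. It uses the definition of an intensity and nothing about the dynamics
of memory.

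The statement itself needs one correction. The objective in~\cite{source} includes a terminal
penalty, which is described as arbitrary and is not named in the theorem. As a claim about
\emph{every} penalty, the theorem is false (Proposition~\ref{pro:zero}), so we do not prove that
reading. We prove it for the penalty $-\sqrt q\,F$, where $F$ counts the failed recalls, and then
check in two ways that no strength is lost. First, the objectives used in the original proof
converge to ours (Proposition~\ref{pro:limit}). Second, in the exponential model with
$0<\alpha<1$, every penalty function for which the theorem holds is ours plus a constant
(Theorem~\ref{thm:forced}). The proof of optimality depends on neither check.

\xhdr{Further related work}
Reviews have also been scheduled by means of queueing networks~\cite{reddy}, reinforcement
learning~\cite{rl} and numerical dynamic programming~\cite{ye,schill}. These works optimize
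other objectives.

The tools we use are classical. Completing the square is standard in linear-quadratic
control~\cite{anderson}, and martingale methods for controlled jump processes are developed
in~\cite{bremaud,hjm}. Asking which objectives make a given rule optimal goes back to
Kalman~\cite{kalman}, and the telescoping step in Appendix~\ref{app:limit} is the one behind
potential-based reward shaping~\cite{ng}. The model and the schedule~\eqref{eq:memorize} are due
to Tabibian et al.\footnote{Our comments on their statement and proof refer to the arXiv
version~\cite{source}. We recall, but have not rechecked, a remark in the journal
version~\cite{pnas} that the penalty is needed for the derivation.} Our contribution is the short
proof and the identification of the penalty.

\section{Problem Formulation}\label{sec:formulation}
In this section, we first recall the model of~\cite{source} for a single item, with the time
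window shifted to $(0,T]$. We then state the control problem and specify its penalty.

\xhdr{Modeling human memory}
The item is reviewed at times $t_1<t_2<\cdots$ with outcomes $r_k\in\{0,1\}$, where $r_k=1$ is a
successful recall. A process is \emph{predictable} if its value at $t$ is a measurable function
of $t$ and of the reviews strictly before $t$. By a \emph{memory model} we mean any predictable
process $m(t)\in[0,1]$. In particular, $m(t_k)$ is the recall probability just before the $k$-th
review.

The \emph{exponential model} also has a forgetting rate $n(t)$, and starts from $m_0\in(0,1]$ and
$n_0>0$. Between reviews, $n$ is constant and $\dot m=-nm$. A review resets $m$ to $1$ and
multiplies $n$ by $1-\alpha$ after a success and by $1+\beta$ after a failure, where
$\alpha\le1$ and $\beta\ge0$. After $j$ successes and $k$ failures, the forgetting rate is thus
\begin{equation}\label{eq:rates}
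n_{jk}=n_0(1-\alpha)^j(1+\beta)^k .
\end{equation}
The \emph{power-law model} differs only in that $\dot m=-\omega nm/(1+\omega D)$, where
$\omega>0$ and $D$ is the time since the last review.

\xhdr{Modeling spaced repetition}
A \emph{schedule} is a predictable process $u(t)\ge0$, which serves as the intensity of the
number of reviews $N(t)$. By the definition of an intensity~\cite[Chapter~II]{bremaud}, this
means that
\begin{equation}\label{eq:intensity}
\EE_u\int_0^T X(t)\,dN(t)=\EE_u\int_0^T X(t)\,u(t)\,dt
\qquad\text{for every predictable }X\ge0,
\end{equation}
where $\EE_u$ is the expectation under $u$. Given $t_k$ and the earlier reviews, $r_k$ is
Bernoulli with mean $m(t_k)$. We write
\[
F=\sum_{k:\,t_k\le T}(1-r_k)
\]
for the number of failed recalls.

\xhdr{The spaced repetition problem}
Given $q>0$ and a terminal penalty $\Phi$, the problem is to minimize
\begin{equation}\label{eq:problem}
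C_\Phi(u)=\EE_u\Big[\Phi+\int_0^T\ell(m(t),u(t))\,dt\Big],
\qquad \ell(m,u)=\tfrac12(1-m)^2+\tfrac12qu^2 .
\end{equation}
The minimum is over \emph{admissible} schedules, those for which the two terms have finite
expectation: $\EE_u\int_0^Tu^2\,dt<\infty$ and $\EE_u|\Phi|<\infty$. In~\cite{source}, the penalty
is written $\Phi=\phi(m(T),n(T))$. The next Proposition (proven in Appendix~\ref{app:zero}) shows
that it cannot be left arbitrary.

\begin{proposition}\label{pro:zero}
In the exponential model with $\Phi=0$ and $T<\sqrt q\log2$, never reviewing costs strictly less
than \memorize.
\end{proposition}

The penalty that belongs to the theorem, as Section~\ref{sec:penalty} will confirm, is
\begin{equation}\label{eq:penalty}
\Phi^*=-\sqrt q\,F .
\end{equation}
For almost all parameters, it has the form used in~\cite{source}. Indeed, if
$\log(1+\beta)/\log(1-\alpha)$ is irrational, then the rates~\eqref{eq:rates} are distinct, and we
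may put $\phi(m,n_{jk})=-\sqrt q\,k$ and $\phi=0$ elsewhere. For the remaining parameters, $\Phi^*$
is a function of the terminal state once the failure count is included in the state.

\section{The Optimality of \memorize}\label{sec:method}
In this section, we give the whole proof, first for one item and then for several.

\xhdr{Optimizing for one item}
First, we complete the square in the loss:
\begin{equation}\label{eq:square}
\ell(m,u)=\frac q2\Big(u-q^{-1/2}(1-m)\Big)^2+\sqrt q\,(1-m)\,u .
\end{equation}
Second, we count the failures. The $k$-th review fails with conditional probability $1-m(t_k)$,
so Eq.~\ref{eq:intensity} with $X=1-m$ gives
\begin{equation}\label{eq:failures}
\EE_uF=\EE_u\sum_{k:\,t_k\le T}\big(1-m(t_k)\big)=\EE_u\int_0^T(1-m(t))\,u(t)\,dt .
\end{equation}
Together, these two equations yield the main theorem.

\begin{theorem}\label{thm:main}
For every memory model and every schedule with $\EE_u\int_0^Tu^2\,dt<\infty$,
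\begin{equation}\label{eq:identity}
C_{\Phi^*}(u)=\frac q2\;\EE_u\int_0^T\Big(u(t)-q^{-1/2}(1-m(t))\Big)^2dt .
\end{equation}
Hence $u^*(t)=q^{-1/2}(1-m(t))$ is optimal, and it is the only optimal schedule up to null sets.
\end{theorem}

\begin{proof}
The quantity in Eq.~\ref{eq:failures} is finite, since $(1-m)u\le1+u^2$. Integrate
Eq.~\ref{eq:square} over $(0,T]$ and take expectations. By Eq.~\ref{eq:failures}, the last term
contributes $\sqrt q\,\EE_uF$, which cancels $\EE_u\Phi^*$. This proves Eq.~\ref{eq:identity}. Its
right side is nonnegative, and vanishes exactly when $u(t)=q^{-1/2}(1-m(t))$ for almost every $t$,
almost surely. This rule is bounded by $q^{-1/2}$, so it can be realized by thinning a Poisson
process and is admissible.
\end{proof}

In Eq.~\ref{eq:identity}, $m$ is the recall probability produced by the schedule $u$ itself. We
never compare the trajectories of two schedules, which is why the dynamics of memory play no
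role. The theorem therefore covers the exponential and power-law models at once, as well as the
multiscale context model, whose optimal schedule was left open in~\cite[Appendix~F]{source}. It
can also be stated without any penalty: every schedule incurs an expected loss of at least
$\sqrt q$ times its expected number of failed recalls, and only \memorize{} attains this bound.

\xhdr{Optimizing for multiple items}
Consider a finite set of items $\mathcal I$, each with its own $N_i$, $u_i$, $m_i$, $F_i$ and
$q_i>0$. Predictability now refers to the joint history, so a review of one item may change the
recall probability of another.

\begin{theorem}\label{thm:items}
For the loss $\frac12\sum_{i}\big((1-m_i)^2+q_iu_i^2\big)$ and the penalty
$-\sum_{i}\sqrt{q_i}\,F_i$, the optimal intensities are $u_i^*(t)=q_i^{-1/2}(1-m_i(t))$,
$i\in\mathcal I$, and they are unique up to null sets.
\end{theorem}

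\begin{proof}
Eqs.~\ref{eq:square} and~\ref{eq:failures}, and hence Eq.~\ref{eq:identity}, hold for each item.
Sum over the items.
\end{proof}

\section{The Terminal Penalty}\label{sec:penalty}
In this section, we compare Theorem~\ref{thm:main} with the original result. We first show that
the original proof leads to the same objective, and then that the penalty is forced.

\xhdr{The objective of the original proof}
Consider the exponential model with $0\le\alpha<1$ and $\alpha+\beta>0$. The construction
in~\cite[Appendices~C and~D]{source} can be written as follows. Put
$c_1=-1/\log\frac{1+\beta}{1-\alpha}$ and $c_2=c_1\log(1-\alpha)\in[0,1]$. For $d>1$,
let\footnote{For $0<d<1$ the function $p_d$ has a pole in $(0,1)$, so we let $d$ approach $1$ from
above.}
\begin{align*}
p_d(m)&=\frac{\log d}{1-d-(1-m)^2},\\
\gamma_d(m)&=1-m+c_2\big(p_d(m)-p_d(1)-1\big),\\
J_d(m,n)&=\sqrt q\,\big(c_1\log n+c_2\,p_d(m)\big),\\
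\ell_d(m,n,u)&=\sqrt q\,c_2\,nm\,p_d'(m)+\tfrac12[\gamma_d(m)]_+^2+\tfrac12qu^2 .
\end{align*}
There, $J_d$ is the cost-to-go for the loss $\ell_d$, so the terminal condition of the HJB
equation makes $J_d$ the penalty as well. After subtracting a constant, the objective is
\[
C_d(u)=\EE_u\Big[J_d(m(T),n(T))+\int_0^T\ell_d(m(t),n(t),u(t))\,dt\Big]-J_d(m_0,n_0).
\]
The next Proposition (proven in Appendix~\ref{app:limit}) recovers the conclusion of the original
argument and identifies the limit of these objectives.

\begin{proposition}\label{pro:limit}
The objective $C_d$ is minimized by the rule $u=q^{-1/2}[\gamma_d(m)]_+$, which converges
pointwise to $q^{-1/2}(1-m)$ as $d\downarrow1$. Moreover, for every schedule with
$\EE_u\int_0^Tu^2\,dt<\infty$,
\[
\lim_{d\downarrow1}C_d(u)=C_{\Phi^*}(u).
\]
\end{proposition}

The penalty $\Phi^*$ does not appear if one takes only the pointwise limits of $\ell_d$ and $J_d$.
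The first term of $\ell_d$ tends to zero pointwise, but it concentrates just after each review,
where its integral tends to $-\sqrt q\,c_2$.

\xhdr{Uniqueness of the penalty}
One might hope for a stronger theorem that covers other penalty functions. The following Theorem
(proven in Appendix~\ref{app:forced}) rules this out, even for a single initial state and a
single horizon.

\begin{theorem}\label{thm:forced}
Consider the exponential model with $0<\alpha<1$. Let $\phi$ be a Borel function such that
$\Phi=\phi(m(T),n(T))$ is integrable under \memorize. Then \memorize{} minimizes $C_\Phi$ if and
only if there is a constant $c$ such that $\Phi=\Phi^*+c$ almost surely under every admissible
schedule.
\end{theorem}

For these parameters, every true instance of the original statement is therefore an instance of
Theorem~\ref{thm:main}. The following Corollary (proven in Appendix~\ref{app:cor}) says when there
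is one.

\begin{corollary}\label{cor:exists}
In the setting of Theorem~\ref{thm:forced}, a function $\phi(m,n)$ that makes \memorize{} optimal
exists if and only if $\log(1+\beta)/\log(1-\alpha)$ is irrational. No such function is continuous
on $(0,1]\times(0,\infty)$.
\end{corollary}

For example, the simulations in~\cite{source} use $\alpha=\frac12$ and $\beta=1$. For these values
no function of $(m(T),n(T))$ works, whereas Theorem~\ref{thm:main} applies unchanged.

\section{Conclusions}
In this paper, we have shown that \memorize{} is optimal because its loss is a square plus a
multiple of the rate of failed recalls. The proof needs no dynamic programming and no limit, and
it does not depend on the memory model or on independence between items.

The proof also shows what is being optimized. The objective credits the scheduler for each lapse
that a review uncovers, and this differs from rewarding retention at the end of the window. It
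remains of interest to describe the optimal schedule for a zero penalty, or for a penalty such as
$1-m(T)$ that models a final exam. By Corollary~\ref{cor:exists}, in the exponential model with
$0<\alpha<1$, it is not \memorize{} in either case.

\appendix

\section{Proof of Proposition~\ref{pro:zero}}\label{app:zero}
Let $I=\int_0^T(1-m_0e^{-n_0t})^2\,dt>0$. Never reviewing costs $I/2$. Under \memorize, the loss
equals $(1-m)^2$, so a trajectory without reviews costs $I$. This trajectory has probability at
least $e^{-T/\sqrt q}>\frac12$, and all other trajectories have nonnegative cost. \qed

\section{Proof of Proposition~\ref{pro:limit}}\label{app:limit}
Between reviews, the time derivative of $J_d(m(t),n(t))$ is $-\sqrt q\,c_2\,nm\,p_d'(m)$, which
cancels the first term of $\ell_d$. Since $c_1\log(1-\alpha)=c_2$ and $c_1\log(1+\beta)=c_2-1$, a
review with recall probability $m$ and outcome $r$ changes $J_d$ by
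\[
\sqrt q\,\big(c_2-(1-r)+c_2\,p_d(1)-c_2\,p_d(m)\big).
\]
This jump is bounded, and its mean over $r\sim\mathrm{Bernoulli}(m)$ is $-\sqrt q\,\gamma_d(m)$.
By Eq.~\ref{eq:intensity}, $\EE_uN(T)<\infty$ and almost surely no review falls at $T$. Summing the
jumps and applying Eq.~\ref{eq:intensity} to the positive and negative parts of $\gamma_d(m(t))$,
we get
\begin{equation}\label{eq:Cd}
C_d(u)=\EE_u\int_0^T\Big(\tfrac12[\gamma_d(m)]_+^2+\tfrac12qu^2-\sqrt q\,u\,\gamma_d(m)\Big)dt .
\end{equation}
The integrand equals $\frac12\big(\sqrt q\,u-[\gamma_d]_+\big)^2+\sqrt q\,u\,[-\gamma_d]_+$. It is
nonnegative and vanishes for $u=q^{-1/2}[\gamma_d]_+$, so this rule minimizes $C_d$.

Next, $-1\le p_d(1)\le p_d(m)\le0$, which gives $|\gamma_d|\le1$. As $d\downarrow1$, we have
$p_d(1)\to-1$, while $p_d(m)\to0$ for $m<1$. Hence $\gamma_d(m)\to1-m$ for $m<1$. Since also
$[\gamma_d(1)]_+=[-c_2]_+=0$, the minimizing rules converge as claimed. Finally, $m(t)<1$ for all
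$t>0$, and the integrand in Eq.~\ref{eq:Cd} is at most $1+qu^2$. By dominated convergence, $C_d(u)$
tends to the right side of Eq.~\ref{eq:identity}. \qed

\section{Proof of Theorem~\ref{thm:forced}}\label{app:forced}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, suppose that \memorize{} is
optimal and put $\Psi=\Phi+\sqrt q\,F$. By Eq.~\ref{eq:identity},
\begin{equation}\label{eq:split}
C_\Phi(u)=\EE_u\Psi+\frac q2\,\EE_u\int_0^T\big(u-q^{-1/2}(1-m)\big)^2dt .
\end{equation}
A \emph{history} is a finite list $h=((t_1,r_1),\dots,(t_l,r_l))$ with $0<t_1<\dots<t_l<T$. We
equip histories with Lebesgue measure in the times and counting measure in $l$ and the outcomes.
Under an admissible schedule, the complete history has the density~\cite[Section~7.3]{dvj}
\[
\exp\Big(-\int_0^Tu(t)\,dt\Big)\prod_{i=1}^{l}u(t_i)\,m(t_i)^{r_i}(1-m(t_i))^{1-r_i}.
\]
Under \memorize{} this density is positive, because $0<m(t)<1$ for $t>0$. Thus an almost sure
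statement under \memorize{} holds for almost every history, and it suffices to show that $\Psi$
is constant almost everywhere.

\xhdr{A first-order condition}
Let $\Psi(h)$ be the value of $\Psi$ when $h$ is the complete history, and let $V(h)$ be the
expectation of $\Psi$ under \memorize{} given that the first reviews are $h$. Fix $l\ge0$. For $h$
of length $l$, let $\pi_h$ be the law of the next review time $\tau$ under \memorize, with
$\tau=\infty$ if there is no further review by time $T$. It has a positive density on the
remaining window and an atom at $\infty$. The expectation of $\Psi$ given $h$ and $\tau$ is
$W(h,\tau)$, where
\[
W(h,t)=m(t)\,V(h,(t,1))+(1-m(t))\,V(h,(t,0)),\qquad W(h,\infty)=\Psi(h),
\]
and so $V(h)=\int W(h,\cdot)\,d\pi_h$.

Let $H(h,\cdot)$ be the sign of $W(h,\cdot)-V(h)$, minus the $\pi_h$-mean of that sign; put $H=0$
on the null set where this is undefined. Then
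\[
|H|\le2,\qquad \int H\,d\pi_h=0,\qquad \int WH\,d\pi_h=\int|W-V|\,d\pi_h .
\]
For $|\varepsilon|\le\frac14$, let $u_\varepsilon$ follow \memorize, except that the $(l+1)$-th
review time is drawn from $(1+\varepsilon H)\,\pi_h$. While waiting for this review, its intensity
is the hazard rate
\[
u_\varepsilon(t)=q^{-1/2}(1-m(t))\,\frac{1+\varepsilon H(h,t)}{1+\varepsilon\bar H(h,t)},
\]
where $\bar H(h,t)$ is the $\pi_h$-mean of $H$ given $\tau\ge t$. This differs from the
rule~\eqref{eq:memorize} by at most $8|\varepsilon|q^{-1/2}$. The law of the complete history
has density at most $\frac32$ relative to its law under \memorize, so $u_\varepsilon$ is
admissible. Eq.~\ref{eq:split} now gives
\[
0\le C_\Phi(u_\varepsilon)-C_\Phi(u^*)
\le\varepsilon\,\EE_{u^*}\big[\,|W(h,\tau)-V(h)|\;\mathbf 1_{N(T)\ge l}\big]+32\,T\varepsilon^2,
\]
where $h$ consists of the first $l$ reviews. Taking $\varepsilon<0$ small shows that $W=V$ almost
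surely. This holds for every $l$. The atom at $\infty$ gives $V(h)=\Psi(h)$ for almost every $h$,
and the finite values of $\tau$ then give
\begin{equation}\label{eq:mean}
\Psi(h)=m(t)\,\Psi(h,(t,1))+(1-m(t))\,\Psi(h,(t,0))
\end{equation}
for almost every $h$ and almost every later time $t<T$.

\xhdr{Solving the condition}
Suppose $h$ has $j$ successes and $k$ failures, with $j+k\ge1$, and its last review is at time
$s$. Then $\Psi(h)$ equals
\[
\psi_{jk}(s):=\phi\big(e^{-n_{jk}(T-s)},n_{jk}\big)+\sqrt q\,k,
\]
and Eq.~\ref{eq:mean} says that, for almost all $0<s<t<T$,
\[
\psi_{jk}(s)=\psi_{j,k+1}(t)+e^{n_{jk}s}\cdot e^{-n_{jk}t}\big(\psi_{j+1,k}(t)-\psi_{j,k+1}(t)\big).
\]
The functions $1$ and $e^{n_{jk}s}$ of $s$ are linearly independent on every interval. Comparing
two times $t,t'$ on $s<\min(t,t')$, we see that their coefficients on the right are almost
everywhere equal to constants $A_{jk}$ and $B_{jk}$. Hence, almost everywhere on $(0,T)$,
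\[
\psi_{j,k+1}(t)=A_{jk},\qquad \psi_{jk}(t)=\psi_{j+1,k}(t)=A_{jk}+B_{jk}e^{n_{jk}t}.
\]
The same formula for the pair $(j+1,k)$ gives
$\psi_{j+1,k}(t)=A_{j+1,k}+B_{j+1,k}e^{n_{j+1,k}t}$. Since $0<\alpha<1$, the exponents $0$,
$n_{j+1,k}$ and $n_{jk}$ are distinct, so $B_{jk}=0$. Therefore $\psi_{jk}$, $\psi_{j+1,k}$ and
$\psi_{j,k+1}$ are almost everywhere the same constant. These relations connect all pairs with
$j+k\ge1$, so $\Psi$ equals a single constant $c$ on almost every nonempty history. By
Eq.~\ref{eq:mean}, it equals $c$ on the empty history too. \qed

\section{Proof of Corollary~\ref{cor:exists}}\label{app:cor}
If the ratio is irrational, the function defined after Eq.~\ref{eq:penalty} works by
Theorem~\ref{thm:main}. Conversely, if $\phi$ makes \memorize{} optimal, Appendix~\ref{app:forced}
shows that, for all $j+k\ge1$ and almost every $s\in(0,T)$,
\begin{equation}\label{eq:phi}
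\phi\big(e^{-n_{jk}(T-s)},n_{jk}\big)=c-\sqrt q\,k .
\end{equation}
If the ratio is rational, then $(1-\alpha)^a(1+\beta)^b=1$ for some integers $a\ge0$ and $b\ge1$.
Thus $n_{j+a,k+b}=n_{jk}$, which contradicts Eq.~\ref{eq:phi}.

Finally, for every $k\ge1$ there is a $j$ with $(1-\alpha)n_0\le n_{jk}\le n_0$. By
Eq.~\ref{eq:phi}, $\phi$ is unbounded on the compact set
$[e^{-n_0T},1]\times[(1-\alpha)n_0,n_0]$, so it is not continuous. \qed

\end{document}
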